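# Private Summation from One Anonymous Message per User: The Trade-off Between Rounds and Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-message shuffle model of differential privacy, the optimal mean squared error for summing $n$ vectors in $[0,1]^d$ is about $n^{d/(d+2)}$. The lower bound assumes that the local randomizer is fixed in advance, whereas the model of Erlingsson et al. lets the server choose randomizers after seeing earlier messages. In this paper, we determine the optimal error in that adaptive model, up to logarithmic factors, for every fixed dimension and every number of rounds $R$. For real summation it is $n^{4/(5\cdot 3^R-3)}$, so a second round lowers the error from $n^{1/3}$ to $n^{2/21}$. For $d\ge2$ the exponent decreases geometrically to $1-2/d$. With logarithmically many rounds, real summation has optimal error $\Theta(\log(1/\delta)/\varepsilon^2)$, with no dependence on $n$. In our protocols each user sends one short message, in a round that she picks at random. Early rounds find the populated regions of the domain, and later rounds add noise locally within them.

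## 1 Introduction

Private federated learning is built on sums of gradients, losses and sufficient statistics. A trusted curator can release a sum of $n$ numbers in $[0,1]$ under differential privacy (DP) with constant mean squared error (MSE) [10]. Without any trusted party, the MSE grows linearly in $n$. The shuffle model [9, 11] lies in between, since it only assumes that messages reach the server anonymously.

If each user sends one message, anonymity closes part of this gap. The optimal MSE is $\tilde\Theta(n^{1/3})$ for real numbers [2] and $\tilde\Theta(n^{d/(d+2)})$ in fixed dimension $d$ [1]. The optimal protocols quantize the domain and have some users report a uniformly random cell. These reports form a *privacy blanket*. Finer cells need a larger blanket, and each blanket report contributes constant variance.

These lower bounds concern one round. The model of [11] is adaptive: users are put in a secret random order, and each randomizer may depend on all earlier messages. The two models are distinguished in [2], and [3] observes that adaptivity supports richer computations. To our knowledge, it has remained open whether adaptivity improves the accuracy of a single sum, and by how much.

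We answer both questions. Suppose the server has learned that a small region contains many users. Those users can supply the blanket for the region by randomizing *within* it, which costs little variance. The server can learn this from users who check in early, and these users are protected by the secrecy of their check-in times. Repeating this step gives the optimal exponent for every number of rounds.

**Contributions**

1. We prove a privacy amplification theorem whose hypothesis concerns the actual population and does not involve a local DP parameter (Theorem 3.2).
2. For every fixed $d$ and every $R$, we give an $R$-round protocol with MSE $\tilde O(n^{\theta})$, where $\theta=\theta(d,R)$ is defined in (1) below (Theorem 3.4). For $R\ge2$, this is polynomially smaller than the one-round optimum.
3. We prove a lower bound with the same exponent for all $R$-round protocols (Theorem 5.1).
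4. For real summation with at least $\lceil\log_2 n\rceil$ rounds, we determine the optimal MSE up to a constant factor (Theorems 4.1 and 5.2).

| | $R=1$ [1, 2] | $R=2$ | $R=3$ | $R\to\infty$ |
|---|---|---|---|---|
| $d=1$ | $1/3$ | $2/21$ | $1/33$ | $0$ |
| $d=2$ | $1/2$ | $1/5$ | $1/11$ | $0$ |
| $d=3$ | $3/5$ | $7/17$ | $19/53$ | $1/3$ |

*Table 1: The exponent of $n$ in the optimal MSE, for constant $\varepsilon$ and inverse polynomial $\delta\le n^{-2}$. The last three columns are new.*

**Related work** Additional messages are a known route to central accuracy [1, 3], and $1+o(1)$ messages per user in expectation suffice for real numbers [15]. Takagi and Liew [16] optimize one-round randomizers for shuffled vector estimation. Interactive shuffle protocols with many messages per user are studied in [6, 8]. For one-round, single-message binary summation, an error of order $\sqrt{\log n}$ is known to be necessary [14].

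We use the random check-ins of Balle, Kairouz, McMahan, Thakkar and Thakurta [4]. Our privacy proof adapts the random-position arguments of [4, 11] and iterates the blanket and clone decompositions of [2, 12]. The principle that sampling turns membership in a crowd into DP appears in [13]. Growing a tree from successive groups of users, and estimating its counts from Hadamard bits, are standard in private heavy hitters [5, 17]. Lemma A.3 is an adaptive form of the reductions from single-message protocols to weakly private randomizers in [7, 9].

## 2 Background and Problem Formulation

**Differential Privacy** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in F]\le e^{\varepsilon}\Pr[\mathcal M(D')\in F]+\delta$ for every event $F$ and all datasets $D,D'$ that differ in one record.

**Problem Setup** User $i\in[n]$ holds a record $x_i\in[0,1]^d$.

**Definition 2.1 ($R$-round protocol).** The users are placed in a secret, uniformly random order. In each of at most $R$ rounds, the server specifies a list of randomizers, which are applied to the next users in the order. The list and its length may depend on public coins and on the messages of earlier rounds. Each user is used once. The *transcript* consists of the coins and all the messages, and it is required to be $(\varepsilon,\delta)$-DP.

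For $R=n$ this is the model of [11]. We write $\mathcal R_t(y\mid x)$ for the randomizer at position $t$. It does not depend on the identity of the sender, and its message space is countable. Let $\mathrm{MSE}^*_R$ be the infimum, over $R$-round protocols and estimators $\hat S$, of $\sup_D\mathbb E\|\hat S-\sum_ix_i\|_2^2$.

Our upper bounds use *check-in protocols*. Each user independently and secretly picks round $r$ with probability $q_r$. In each round the server announces one randomizer and receives the responses in random order. This is a special case of Definition 2.1, with multinomial round sizes.

**Notation** Throughout, $n\ge4$, $\varepsilon\le1$, $0<\delta\le1/n$ and $L=\log(1/\delta)$. Constants $c,C$, and those hidden by $O(\cdot)$ and $\lesssim$, depend only on $d$. Put $\alpha=d/(d+2)$. Let $(b,\beta)=(3,\frac13)$ if $d=1$, and $(b,\beta)=(d,\frac4{d(d+2)})$ if $d\ge2$. Define

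$$\gamma=\Big(\frac{b^{R-1}}{\beta}+\frac12\sum_{i=1}^{R-1}b^i\Big)^{-1},\qquad \theta=\max\Big\{0,1-\frac2d\Big\}+\gamma,\qquad\Gamma=n^\gamma. \tag{1}$$

Both the upper and the lower bound use the sequence

$$m_1=n,\qquad m_{r+1}=m_r^{1/b}\,\Gamma^{-1/2}. \tag{2}$$

Taking logarithms shows that $m_R^{\beta}=\Gamma$, so $m_1\ge\dots\ge m_R\ge\Gamma\ge1$. Also $\gamma\le2^{-R}$, so $\Gamma\le2$ once $R\ge\log_2\log_2n$.

## 3 Summation with Local Blankets

This section defines our randomizers and the protocol that selects them, and then states the privacy and utility guarantees. Full proofs are in Appendix A.

### 3.1 Plans and the Protocol

Let $h=\lceil d\log_2n\rceil$. Halve the cube $h$ times, cycling through the coordinates, to obtain a binary tree of *cells*. A cell $v$ of depth $|v|$ has an address in $\{0,1\}^{|v|}$, volume $\mu(v)=2^{-|v|}$ and diameter $O(\mu(v)^{1/d})$. Let $n_v$ be the number of records in $v$.

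**Definition 3.1 (Plan).** A plan consists of a subtree $T$ containing the root, in which every cell has zero or two children, and numbers $p_u\ge0$ for $u\in T$ that sum to at most $1/2$ along every root-to-leaf path. A user with record $x$ responds as follows.

1. She selects at most one cell of $T$ containing $x$, selecting $u$ with probability $p_u$. If she selects $u$, she *resamples at $u$* by drawing $\tilde x$ uniformly from $u$. Otherwise $\tilde x=x$.
2. She sends the leaf $\ell$ of $T$ containing $\tilde x$, together with a *sketch* $z=(\phi,\omega)$. Here $\phi:\ell\to[-1,1]$ is a random function and $\omega\in\{\pm1\}$ has mean $\phi(\tilde x)/3$.

With probability $1/2$, $\phi$ is a uniformly chosen coordinate, rescaled to range over $[-1,1]$ on $\ell$. Otherwise she draws $j\in[h]$ uniformly, and $\phi(\tilde x)$ is the $\pm1$ parity of a uniformly random subset of the first $j$ address bits of $\tilde x$.

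A message has $O(\log n)$ bits. The law $Q_\ell(z\mid\tilde x)$ of the sketch varies by a factor of at most $2$ over $\tilde x\in\ell$. We write

$$\Lambda_v=\sum_{u\in T,\ u\supseteq v}p_un_u\frac{\mu(v)}{\mu(u)}$$

for the expected blanket that the whole population would put on $v$. Given numbers $K_0,\dots,K_h$, a plan *covers* the dataset if every $v\in T$ has a *witness* $u\supseteq v$ with $p_un_u\mu(v)/\mu(u)\ge K_{|v|}$.

The protocol uses estimates $\hat S$ and $\hat n_v$, and confidence widths $w_v$, that are supplied by Proposition 3.3.

> **Algorithm 1: Summation with local blankets.**
>
> *Parameters.* Let $K=C_1(h+1)L/\varepsilon^2$ and $\Xi=K^{C_2}$. Let $k_r=2^{g_r}$ be the least power of two that is at least $\max\{2,m_r^\alpha\}$. Let $R'\le R$ be the first $r$ with $\Xi\Gamma m_r^{-\beta}>1/(4R)$. Set $q_r=\Xi\Gamma m_r^{-\beta}$ for $r<R'$, and give the remaining probability to round $R'$.
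>
> The root is always *heavy*, with $\hat n_{\rm root}=n$. Initially no other cell is heavy. For $r=1,\dots,R'$:
>
> 1. Let $T$ consist of the heavy cells and their descendants at most $g_r$ levels below them. Set $p_u=2Kk_r/\hat n_u$ for heavy $u$, and $p_u=0$ otherwise.
> 2. Announce this plan and collect the messages.
> 3. If $r<R'$, compute $\hat n_v,w_v$ for all non-root cells. Such a cell *passes* if $\hat n_v\ge\max\{2w_v,\ 8(h+1)Km_{r+1}\}$. It is heavy in the next round if it and all its non-root ancestors pass.
>
> Output $\hat S$.

### 3.2 Privacy Analysis

**Theorem 3.2 (Amplification via coverage).** Suppose $\sum_{j=0}^h1/K_j\le c\,\varepsilon^2/L$. Consider a check-in protocol whose last round has probability at least $3/4$, and in which every round uses a plan computed from earlier messages. Suppose that on every dataset, with probability at least $1-\delta^2$, all the plans cover that dataset. Then the transcript is $(\varepsilon,\delta)$-DP.

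**Remark 1** Coverage counts the entire population, including users who do not speak in the current round. A leaf may therefore receive far less than one blanket report in expectation during an early round. This is why those rounds can afford a fine resolution.

**Proof Sketch for Theorem 3.2** In the last round, the blankets along a root-to-leaf path hide the address of the target one bit at a time. If the target checks in early, we exchange her with a random user of the last round. The effect on the last round is hidden by the first argument. The effect on the early message is a likelihood ratio with mean one, which coverage bounds by $O(n\sum_j1/K_j)$. The average of these ratios over the target's unknown position concentrates around one.

### 3.3 Utility Analysis

The variance of a plan has a blanket term and a rounding term:

$$\mathsf V=\sum_{u\in T}p_un_u\,\mu(u)^{2/d}+\sum_{\text{leaves }\ell}n_\ell\,\mu(\ell)^{2/d}.$$

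For $v\in T$, let $v^*=v$ and $B_v=1$. For $v\notin T$, let $v^*$ be the leaf containing $v$, and let $B_v=h$.

**Proposition 3.3 (Estimation from plans).** Consider a check-in protocol with $O(\log n)$ rounds, adaptively chosen plans, and last-round probability at least $3/4$.

(a) The server can compute $\hat S$ with $\mathbb E\|\hat S-\sum_ix_i\|^2\lesssim\sum_rq_r\,\mathbb E\mathsf V_r$, where $\mathsf V_r$ is the variance of the plan in round $r$.

(b) After each round $r$, it can compute $\hat n_v,w_v$ such that, with probability at least $1-\delta^2$, for all rounds and cells,

$$|\hat n_v-n_v|\le w_v\lesssim B_v\Big(\sqrt{L(n_{v^*}+\Lambda_{v^*})/q_r}+L/q_r\Big).$$

**Theorem 3.4 (Error with $R$ rounds).** For every $R\ge1$, we have $\mathrm{MSE}^*_R\le C(L/\varepsilon)^{C}\,n^{\theta}$.

**Remark 2** Informally, $m_r$ is the population that a cell needs in order to be recognized as heavy in round $r$. Recursion (2) describes how quickly this threshold can fall when each round may contribute variance $n^\theta$.

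## 4 Variation: Real Summation with Error Independent of $n$

For $d=1$, a slower schedule removes the extra logarithms. Let $\kappa=L/\varepsilon^2$, $K_j=C_1\kappa(j+1)^2$ and $R=\lceil\log_2n\rceil$. We make three changes to Algorithm 1.

- There are $R$ rounds, with $q_r=2^{r-R-2}$ for $r<R$.
- The tree consists of the heavy cells and their children, and $p_u=4K_{|u|+1}/\hat n_u$ for heavy $u$.
- A cell passes if it belongs to the current tree and $\hat n_v\ge\max\{2w_v,\ 16(|v|+1)^2K_{|v|+1}\}$.

**Theorem 4.1 (Error with logarithmically many rounds).** If $d=1$ and $n\ge C\kappa$, this protocol is $(\varepsilon,\delta)$-DP and has MSE $O(\log(1/\delta)/\varepsilon^2)$.

## 5 Lower Bounds for Adaptive Protocols

The following bounds apply to every protocol in Definition 2.1. In particular, they allow biased estimators, adaptive round sizes and different randomizers within a round.

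**Theorem 5.1 (Lower bound with $R$ rounds).** If $\delta\le n^{-2}$, then for every $R\ge1$,

$$\mathrm{MSE}^*_R\ge \frac{c\,n^{\theta}}{\min\{R,\log_2\log_2n\}^{4}}.$$

**Theorem 5.2 (Dependence on the privacy parameters).** If $d=1$ and $n\ge C\kappa$, then $\mathrm{MSE}_R^*\ge c\log(1/\delta)/\varepsilon^2$ for every $R$.

**Remark 3** Fix $\varepsilon$ and an inverse polynomial $\delta\le n^{-2}$. By Theorems 3.4 and 5.1, $(1+o(1))\log_b\log n$ rounds are necessary and sufficient for MSE $n^{\max\{0,1-2/d\}}\operatorname{polylog}n$.

**Proof Sketch for Theorem 5.1** We show that two populations remain indistinguishable until round $r$. The randomizers of that round must then be private for one population and accurate for the other. Together, these requirements limit what the round can reveal about the next pair. For $d=1$, we compare a point mass with a point mass plus about $m_r$ scattered users. For $d\ge2$, we compare the uniform population with one that has a randomly located hole of volume about $m_r/n$.

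## 6 Conclusion

Adaptivity polynomially improves single-message summation in every fixed dimension. For $d\le2$ it recovers central accuracy up to logarithmic factors. For $d\ge3$, a polynomial gap remains for any number of rounds.

Some questions are left open. For general $d$ and $R$, our bounds do not determine the logarithmic factors or the dependence on $\varepsilon$ and $d$. Our privacy guarantee also assumes that the server and the users follow the protocol. Fake users could make an empty cell appear heavy, and the optimal error in their presence is not addressed here.

## References

[1] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. ICML 2024.

[2] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[3] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.

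[4] B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, A. Thakurta. Privacy amplification via random check-ins. NeurIPS 2020.

[5] R. Bassily, K. Nissim, U. Stemmer, A. Thakurta. Practical locally private heavy hitters. NeurIPS 2017.

[6] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.

[7] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.

[8] A. Cheu, M. Joseph, J. Mao, B. Peng. Shuffle private stochastic convex optimization. ICLR 2022.

[9] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[10] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[11] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.

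[12] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021.

[13] J. Gehrke, M. Hay, E. Lui, R. Pass. Crowd-blending privacy. CRYPTO 2012.

[14] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. ICML 2020.

[15] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, A. Sinha. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. ICML 2021.

[16] S. Takagi, S. P. Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032, 2026.

[17] W. Zhu, P. Kairouz, B. McMahan, H. Sun, W. Li. Federated heavy hitters discovery with differential privacy. AISTATS 2020.

## Appendix A: Omitted Results and Proofs

**Lemma A.1 (Debiasing).** From the response of a user with record $x$ to a plan, one can compute unbiased estimates $\hat x$ of $x$ and $\hat 1_v$ of $\mathbf 1[x\in v]$. They satisfy $|\hat1_v|\lesssim B_v$ and, summing over all users,

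$$\sum_i\mathbb E\|\hat x_i-x_i\|^2\lesssim\mathsf V,\qquad\sum_i\mathbb E|\hat1_{v,i}|\lesssim B_v(n_{v^*}+\Lambda_{v^*}).$$

*Proof.* Let $f$ be the identity or the indicator of $v$, and let $\bar f_u$ be its mean on $u$. The message $(\ell,z)$ gives an unbiased estimate $G$ of $f(\tilde x)$, as follows.

- For the identity, start from the center of $\ell$. If $\phi$ is a coordinate, move that coordinate by $6d\omega$ half-widths of $\ell$.
- For $v\subsetneq\ell$, take $G=6h\omega\phi(v)$ if $\phi$ is a parity with $j=|v|$, and $G=0$ otherwise. This is unbiased by the orthogonality of parities.
- For any other $v$, the indicator is constant on $\ell$, and $G$ is its value.

Let $s_u=1-\sum_{u'\supseteq u}p_{u'}\ge1/2$, and let $u^+$ be the child of $u$ containing $\ell$. Define

$$\hat f=\bar f_{\rm root}+\sum_{u\supsetneq\ell}\frac{\bar f_{u^+}-\bar f_u}{s_u}+\frac{G-\bar f_\ell}{s_\ell}.$$

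After averaging over the sketch, the numerator belonging to a cell $u\in T$ is a function $\Delta_u(\tilde x)$. It vanishes outside $u$ and has mean zero on $u$. If $u$ is internal, it is constant on each child of $u$. Resampling at a cell containing $u$ gives it expectation zero, and resampling elsewhere leaves it unchanged. Hence $\mathbb E\Delta_u(\tilde x)=s_u\Delta_u(x)$, and $\mathbb E\hat f$ telescopes to $f(x)$.

For the identity, resampling at $u$ only changes the terms at or below $u$. Their norms sum to $O(\mu(u)^{1/d})$. Without resampling, only the last term is random, and its norm is $O(\mu(\ell)^{1/d})$. This proves the variance bound.

For $v\in T$, summation by parts gives

$$\hat1_v=\frac{\mathbf 1[\ell\subseteq v]}{s_v}-\sum_{u\supseteq v}\Big(\frac1{s_u}-\frac1{s_u+p_u}\Big)\frac{\mu(v)}{\mu(u)}\mathbf 1[\ell\subseteq u].$$

Thus $-1\le\hat1_v\le2\cdot\mathbf 1[\tilde x\in v]$. Since its mean is nonnegative, $\mathbb E|\hat1_v|\le4\Pr[\tilde x\in v]$. These probabilities sum over users to at most $n_v+\Lambda_v$. For $v\notin T$, the estimate equals $\frac{\mu(v)}{\mu(v^*)}\hat1_{v^*}$ plus a term bounded by $O(h)\mathbf 1[\tilde x\in v^*]$. ∎

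*Proof of Proposition 3.3.* Given everything that happened before round $r$, each remaining user checks in at round $r$ independently with probability $q_r/q_{\ge r}$, where $q_{\ge r}=\sum_{s\ge r}q_s\ge3/4$.

For (a), let $\hat S=\sum_i\hat x_i$. Given the check-ins, the errors $\hat x_i-x_i$ are martingale differences. Their variances add, and Lemma A.1 gives the bound.

For (b), let $\hat n_v=q_r^{-1}\sum\hat1_v$ and $Y=\sum|\hat1_v|$, with sums over the messages of round $r$. Set

$$w_v=C\big(\sqrt{B_vLY}+B_vL\big)/q_r.$$

Let $n'_v\sim\mathrm{Bin}(n_v,q_{\ge r})$ count the remaining users in $v$, and let $\bar Y$ be the mean of $Y$ given the past. Then $q_rn'_v\le\bar Y\lesssim q_rB_v(n_{v^*}+\Lambda_{v^*})$. There are $e^{O(L)}$ pairs $(r,v)$. By Bernstein's inequality, with probability at least $1-\delta^2$ they all satisfy

$$q_r\Big|\hat n_v-\frac{n'_v}{q_{\ge r}}\Big|+|Y-\bar Y|\lesssim\sqrt{B_vL\bar Y}+B_vL,\qquad\Big|\frac{n'_v}{q_{\ge r}}-n_v\Big|\lesssim\sqrt{Ln_v}+L.$$

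The first inequality shows that $Y+B_vL$ and $\bar Y+B_vL$ agree up to a constant factor. The second gives $n_v\lesssim n'_v+L\le\bar Y/q_r+L$. Both bounds in (b) follow. ∎

The next three lemmas concern an arbitrary private protocol with worst-case MSE $M$. Let $\mathbb P_\pi$ be the law of the transcript when the records are i.i.d. from $\pi$. Given the past, the message at position $t$ then has law $\mathcal R_t(y\mid\pi)=\int\mathcal R_t(y\mid x)\,\pi(dx)$. Let $\mathrm{err}_t(\pi)$ be the least MSE for estimating $X\sim\pi$ from one output of $\mathcal R_t(\cdot\mid X)$.

**Lemma A.2.** Under an i.i.d. prior, the records at the $n$ positions are independent given the transcript, and $\mathbb E_\pi\sum_t\mathrm{err}_t(\pi)\le M$.

*Proof.* The transcript determines all the randomizers, so the likelihood $\prod_t\mathcal R_t(y_t\mid X_t)$ factorizes. The Bayes risk of the sum is therefore the sum of the expected posterior variances. ∎

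**Lemma A.3.** Call $y$ *exposed* at position $t$ if $\mathcal R_t(y\mid x)>6n\mathcal R_t(y\mid\pi)$. For all $\pi$ and $x$,

$$\mathbb E_\pi\sum_t\mathcal R_t(\{y\text{ exposed}\}\mid x)\le2n\delta.$$

*Proof.* Let $\mathbb P'$ be the transcript law when user 1 holds $x$ and the others are i.i.d. from $\pi$. Let $F$ be the event that some message is exposed. On the support of $\mathbb P_\pi$, the likelihood ratio is $\frac1n\sum_t\mathcal R_t(y_t\mid x)/\mathcal R_t(y_t\mid\pi)$. Hence $\mathbb P'(F)\ge6\mathbb P_\pi(F)$. Privacy gives $\mathbb P'(F)\le e\,\mathbb P_\pi(F)+\delta$, so $\mathbb P'(F)\le2\delta$. The left side of the claim is $n$ times the $\mathbb P'$-probability that user 1's message is exposed. ∎

**Lemma A.4.** Let $H_t=1-\sum_y\sqrt{\mathcal R_t(y\mid\pi)\mathcal R_t(y\mid\pi')}$. Let $F$ be determined by the coins and the messages before round $r$. Suppose that on $F$, the $H_t$ before round $r$ sum to at most $s$. Then $\mathbb P_\pi(F)\le\mathbb P_{\pi'}(F)+\sqrt{2s}$.

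*Proof.* Let $\mathbb P''$ generate messages using $\pi'$ until round $r$ starts, or until the next $H_t$ would take the running sum above $s$. From then on it uses $\pi$. It agrees with $\mathbb P_{\pi'}$ on $F$. Summing out messages from last to first shows that its Hellinger affinity with $\mathbb P_\pi$ is at least the infimum over paths of the product of the one-step affinities. That product is at least $1-s$. The total variation distance is therefore at most $\sqrt{2s}$. ∎

### A.1 Proof of Theorem 3.2

Let $K_*=(\sum_j1/K_j)^{-1}$ and $\eta=c_0\varepsilon$, for a small constant $c_0$. Taking $c$ small makes $\eta^2K_*$ an arbitrarily large constant multiple of $L$. Since $h,\log n=O(L)$, every quantity below of the form $2^{O(h)}ne^{-\Omega(\eta^2K_*)}$ is at most $\delta^2$.

Write $A\approx B$ if $A\le e^{O(\eta)}B+O(\delta^2)$ and conversely. Coverage forces $n\ge K_*$, so $\delta$ is below any desired constant. It therefore suffices to show $\Pr_D[F]\approx\Pr_{D'}[F]$, where $D$ and $D'$ give user 1 the records $x$ and $x'$.

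**Reductions.** Let $n_u^-$ count the records of users $2,\dots,n$ in $u$. Call a plan *safe* if every $v\in T$ has some $u\supseteq v$ with $p_un_u^-\mu(v)/\mu(u)\ge K_{|v|}/2$. A plan that covers $D$ or $D'$ is safe. Replace every unsafe plan by a fixed safe one. This changes each transcript law by at most $\delta^2$ in total variation, so we may assume that all plans are safe.

Condition on the round sizes, which are independent of the data. Except with probability $\delta^2$, the number $t_0$ of positions before the last round is at most $(n-1)/2$. The users occupy the positions in uniformly random order.

Call $V\subseteq\{2,\dots,n\}$ *full* if it contains at least $n_u^-/3$ users from every cell with $n_u^-\ge K_*$. Supersets of full sets are full. By the Chernoff bound for sampling without replacement, a uniform subset of size at least $(n-1)/2$ is full except with probability $\delta^2$.

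A full set, even with one user removed, has the following property under every safe plan.

$(*)$ For each $v\in T$, the expected number of its users who resample at a cell containing $v$ and land in $v$ is at least $K_{|v|}/8$.

**Step 1: The last round.** Fix a plan and a set of users satisfying $(*)$, and add one extra user. We claim that the probability of any event about the shuffled messages is the same, up to $\approx$, for all values of her record.

By averaging, we may fix her point $\tilde x$. It suffices to compare her with a *blank* user, who always resamples at the root.

Let $v_0\supset\dots\supset v_J$ be the path of $\tilde x$ in $T$. Let $\nu_j$ be the law of the leaf and sketch of a uniform point in $v_j$, and let $\nu_{J+1}$ be that law for $\tilde x$. For every $j\le J$ we can write $\nu_j=\frac12\nu_{j+1}+\frac12\nu'_j$ for some distribution $\nu'_j$. For $j=J$ this uses the factor-two bound on sketches.

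Represent a user who resamples at $v_j$ by a token that starts at level $j$. At each level $i\le J$, a fair coin either advances the token or makes it stop and emit a sample from $\nu'_i$. At level $J+1$ it emits a sample from $\nu_{J+1}$. The blank user is an ordinary token that starts at level $0$. The user with point $\tilde x$ starts there too, but always advances.

Let $N_j$ count the tokens at level $j$, and let $Z_j$ count those that advance. In both experiments, the shuffled output is the same randomized function of $(Z_j)_j$ and the other users' resampling cells. The likelihood ratio of these variables, relative to the blank experiment, is

$$\prod_{j=0}^J\frac{2Z_j}{N_j}\le2^{h+1},$$

where the product is zero if some $Z_j=0$.

In the blank experiment, $N_j$ is a sum of independent indicators with mean at least $K_j/8$. The variables $\xi_j=(2Z_j/N_j-1)\mathbf 1[N_j\ge K_j/16]$ are conditionally sub-Gaussian martingale differences, with variance proxies $16/K_j$. Except with probability $O(h)e^{-\Omega(\eta^2K_*)}$, we therefore have

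$$N_j\ge K_j/16\ \text{ and }\ |\xi_j|\le\eta\sqrt{K_*/K_j}\ \text{ for all }j,\qquad\Big|\sum_j\xi_j\Big|\le\eta.$$

On this event $\sum_j\xi_j^2\le\eta^2$, so the log-likelihood ratio has absolute value at most $2\eta$. The bound $2^{h+1}$ shows that the exceptional event has probability at most $\delta^2$ in both experiments. This proves the claim.

**Step 2: Earlier rounds.** On dataset $D$, let $\mathbb P_t$ be the law given that user 1 is at position $t\le t_0$. Let $\mathbb Q$ be the law given that she is in the last round. Let $U_t$ be the set of other users who do not occupy positions $1,\dots,t-1$. Write $\mathcal R_t(y\mid U)$ for the average of $\mathcal R_t(y\mid x_i)$ over $i\in U$.

If $U_t$ is full, then $(*)$ at the leaves and the factor-two bound give

$$\sum_{i\in U_t}\mathcal R_t(y\mid x_i)\ge\frac{K_*}{16}\sup_{x''}\mathcal R_t(y\mid x'')\quad\text{for every }y. \tag{3}$$

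Let $W_t=\mathcal R_t(y_t\mid x)/\mathcal R_t(y_t\mid U_t)$ if $U_t$ is full, and $W_t=1$ otherwise. We claim that

$$\mathbb P_t(F)\approx\mathbb E_{\mathbb Q}[\mathbf 1_FW_t]. \tag{4}$$

The users and messages before position $t$ have the same law under $\mathbb P_t$ and $\mathbb Q$. Condition on them, and draw a uniform subset $V\subseteq U_t$ of size $n-t_0$. Under both laws, we may fill positions $t+1,\dots,t_0$ with $U_t\setminus V$ in random order. Under $\mathbb P_t$, the last round consists of $V$. Under $\mathbb Q$, a uniform $i\in V$ takes position $t$, and the last round consists of $V_i=V\setminus\{i\}\cup\{1\}$.

Let $G(y,V,V')$ be the conditional probability of $F$ when $y_t=y$ and the last round consists of $V'$. For full $U_t$, the two sides of (4) are, conditionally,

$$\sum_y\mathcal R_t(y\mid x)\,\mathbb E_V\,G(y,V,V)
\qquad\text{and}\qquad
\sum_y\mathcal R_t(y\mid x)\,\mathbb E_V\frac1{|V|}\sum_{i\in V}\frac{\mathcal R_t(y\mid x_i)}{\mathcal R_t(y\mid U_t)}G(y,V,V_i).$$

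If $V$ is full, Step 1 gives $G(y,V,V_i)\approx G(y,V,V)$. For each fixed $y$, the ratio $\mathcal R_t(y\mid V)/\mathcal R_t(y\mid U_t)$ is at most $2$. By (3) and the Chernoff bound, it lies in $[1-\eta,1+\eta]$ except with probability $\delta^2$.

The two sides are thus related by $\approx$, with a further additive error $O(\Pr[V\text{ is not full}\mid\text{past}])$. This also holds when $U_t$ is not full, because that probability is then one. Unconditionally, $V$ is a uniform subset of $\{2,\dots,n\}$, so averaging proves (4).

Under $\mathbb Q$, each $W_t$ has conditional mean one, and (3) gives $0\le W_t\le16n/K_*$. Let $W=\frac1n(n-t_0+\sum_{t\le t_0}W_t)$. By Freedman's inequality, $|W-1|\le\eta$ except with probability $2e^{-\Omega(\eta^2K_*)}$. Also $W\le n$. Hence

$$\Pr_D[F]=\frac{n-t_0}{n}\mathbb Q(F)+\frac1n\sum_{t\le t_0}\mathbb P_t(F)\approx\mathbb E_{\mathbb Q}[\mathbf 1_FW]\approx\mathbb Q(F).$$

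The same holds for $D'$ and its conditional law $\mathbb Q'$. The laws $\mathbb Q$ and $\mathbb Q'$ agree before the last round. The other users in that round form a full set except with probability $\delta^2$. Step 1 now gives $\mathbb Q(F)\approx\mathbb Q'(F)$. ∎

### A.2 Proofs of Theorems 3.4 and 4.1

*Proof of Theorem 3.4.* We may assume $R\le\lceil\log_2\log_2n\rceil$, because $\Gamma\le2$ at that value. We may also assume $n^{1-\alpha}\ge8(h+1)K$. Otherwise $n\le K^{O(1)}$, and ignoring the data meets the bound.

Since $k_r\le2m_r^\alpha$, Algorithm 1 always has $p_u\le1/(2h+2)$, so its plans are valid. We work on the event of Proposition 3.3(b). Its complement contributes $O(n\delta^2)$ to the MSE bound, because $\mathsf V\le2n$.

On this event, a heavy cell has $\hat n_u/2\le n_u\le3\hat n_u/2$, and so $Kk_r\le p_un_u\le3Kk_r$. Every plan therefore covers the dataset with $K_j=K$. Theorem 3.2 gives privacy when $C_1$ is large.

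Write $\lessapprox$ for inequality up to a factor $K^{O(1)}$, whose exponent does not depend on $R$ or $C_2$. Fix a round and drop the subscript $r$. For $i<h$, let $U_i$ count the records whose deepest heavy cell has depth $i$. Their leaves have depth $\min\{h,i+g\}$. Define

$$E_i(m)=m4^i\quad(d=1),\qquad\qquad E_i(m)=n\Big(\frac{m2^i}{n}\Big)^a,\quad a=\frac d{2d-2}\quad(d\ge2).$$

For $d\ge2$ we have $\max\{\frac12,\frac2d\}\le a\le1$. We will show by induction on the round that

$$U_i\le68(h+1)K\cdot E_i(m)\quad\text{for all }i<h. \tag{5}$$

**The invariant implies the theorem.** There are at most $\min\{2^j,n/m\}$ heavy cells at depth $j$. Leaves of depth $h$ contribute at most one to the rounding term. Hence

$$\mathsf V\lessapprox k\sum_{j\le h}\min\{2^j,n/m\}\,2^{-2j/d}+\sum_{i<h}U_i\,(2^ik)^{-2/d}+1.$$

For $d=1$ this is $\lessapprox k+m/k^2\lesssim m^{\beta}$. For $d\ge2$, combining (5) with $U_i\le n$ gives $U_i\lessapprox n(m2^i/n)^{2/d}$. Therefore

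$$\mathsf V\lessapprox k(n/m)^{1-2/d}+n\big(m/(nk)\big)^{2/d}\lesssim n^{1-2/d}m^\beta.$$

In every round, including $R'$, we have $q_rm_r^\beta\le4R\,\Xi\Gamma$. Proposition 3.3(a) gives MSE at most $K^{O(1)}\Xi\,n^\theta$, as required.

**The induction.** In the first round $U_0=n=m$, so (5) holds. Assume it holds in a round $r<R'$, and let primes denote the next round. Recall that $q=\Xi\Gamma m^{-\beta}$.

A cell that fails the test has $n_v\le3w_v+8(h+1)Km'$. If $v\in T$, we use Proposition 3.3(b) and absorb the term $\sqrt{Ln_v/q}$ by the AM–GM inequality. If $v\notin T$, its leaf $\ell=v^*$ lies at least $g$ levels below each of its heavy ancestors, so $\Lambda_\ell\le3(h+1)K$. In the two cases, respectively,

$$n_v-16(h+1)Km'\lessapprox\frac1q+\sqrt{\frac{\Lambda_v}q},\qquad\qquad n_v-16(h+1)Km'\lessapprox\frac1q+\sqrt{\frac{n_\ell}q}.$$

Every record counted by $U'_{j-1}$ lies in a failing cell of depth $j$. Summing over those cells gives

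$$U'_{j-1}\le16(h+1)K\,2^jm'+K^{O(1)}\big(2^j/q+D_j+S_j\big), \tag{6}$$

where

$$D_j=\sum_{|v|=j}\sqrt{\frac{\Lambda_v}q},\qquad S_j=\sum_{\text{leaves }\ell:\,|\ell|<j}\min\Big\{n_\ell,\ 2^j\mu(\ell)\sqrt{\frac{n_\ell}q}\Big\}.$$

Since $\beta\le1/b$, we have $1/q\le m'/\Xi$. Also $\sum_{|v|=j}\Lambda_v=\sum_{|u|\le j}p_un_u$, so Cauchy–Schwarz gives

$$D_j\lessapprox\sqrt{2^j\min\{2^j,n/m\}\,k/q}.$$

*Case $d=1$.* Here $k/q\lesssim m'^2/\Xi$, so $D_j\lessapprox\Xi^{-1/2}2^jm'$. Group the leaves by their depth $i+g<j$. Concavity of the square root, (5) and $2^i\le2^j/k$ give

$$S_j\le\sum_{i<j-g}2^j\sqrt{\frac{U_i}{2^ikq}}\lessapprox2^j\sqrt{\frac{m2^j}{k^2q}}\lesssim\Xi^{-1/2}4^jm'.$$

*Case $d\ge2$.* If $2^jm'>n$, then (5) is trivial for $U'_{j-1}$. Otherwise $2^jm'\le E_j(m')$.

Put $t=m2^j/n$. Since $\alpha+\beta\le1$, we have $k/q\lesssim m/(\Xi\Gamma)$. Also $(m'/m)^a=m^{-1/2}\Gamma^{-a/2}$. Thus

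$$D_j\lessapprox\frac{n\min\{t,\sqrt t\}}{\sqrt{\Xi\Gamma m}}\le\Xi^{-1/2}\,n\,t^a(m'/m)^a=\Xi^{-1/2}E_j(m').$$

For $S_j$, use $\min\{P,Q\}\le P^{1-a}Q^a$. There are at most $2^ik$ leaves of depth $i+g$, so Hölder's inequality gives

$$S_j\le2^{ja}q^{-a/2}\sum_iU_i^{1-a/2}(2^ik)^{-a/2}.$$

By (5), $U_i\le n$ and $a(1-a/2)\ge a/2$, we have $U_i^{1-a/2}\lessapprox n^{1-a/2}(m2^i/n)^{a/2}$. The identity $1-\alpha+\beta=2/d$ gives $m/(kq)\le m'^2/\Xi$. Therefore

$$S_j\lessapprox2^{ja}n^{1-a}\big(m/(kq)\big)^{a/2}\le\Xi^{-a/2}E_j(m').$$

In both cases, a large enough $C_2$ makes the last term of (6) at most $E_j(m')$. Then $U'_{j-1}\le17(h+1)K\,E_j(m')$. Since $E_j\le4E_{j-1}$, this proves (5). ∎

*Proof of Theorem 4.1.* The threshold and the assumption $n\ge C\kappa$ give $p_u\le1/(4(|u|+1)^2)$, so the plans are valid. On the event of Proposition 3.3(b), heavy cells satisfy $2K_{|u|+1}\le p_un_u\le6K_{|u|+1}$. Each heavy cell is then a witness for itself and its children, and Theorem 3.2 gives privacy.

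On the same event, the blanket term of $\mathsf V_r$ is at most $\sum_j6K_{j+1}2^{-j}=O(\kappa)$. Also $\Lambda_v\le12K_{|v|+1}$. By Proposition 3.3(b), a cell of the current tree can therefore fail in round $r$ only if

$$q_rn_v\lesssim\kappa(|v|+1)^4.$$

Let $F_r$ be the sum of $n_v4^{-|v|}$ over these failing cells. The $q_r$ are geometric, so summing first over $r$ gives

$$\sum_{r<R}q_rF_r\lesssim\kappa\sum_j2^{-j}(j+1)^4\lesssim\kappa.$$

Let $A_r$ be the rounding term of $\mathsf V_r$. The next leaf of a record is a child of its current leaf, a failing cell of the current tree, or a cell of depth $h$. Hence $A_{r+1}\le A_r/4+F_r+1$, and $A_1\le n$. The sum $\Sigma=\sum_{r\le R}2^{r-R-2}A_r$ thus satisfies $\Sigma\le\Sigma/2+O(\kappa)$. Since $\sum_rq_rA_r\le4\Sigma$, Proposition 3.3(a) completes the proof. ∎

### A.3 Proof of Theorem 5.1

**Bounds for any number of rounds.** Two neighboring datasets whose sums differ by a unit vector show that $M\gtrsim1$. In particular, we may assume that $n$ is large.

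Let $\mu$ be the uniform prior. At a position $t$, let $f_y$ be the posterior density of the record given the message $y$, and put

$$v_y(x)=\int\|x-x'\|^2f_y(x')\,dx'.$$

Let $(X,Y)$ be the record and message at a uniformly random position. By Lemma A.2, $\mathbb E\,v_Y(X)\le2M/n$. So $v_Y(X)\le20M/n$ with probability at least $9/10$. On this event, $X$ lies within $\sqrt{20M/n}$ of its posterior mean. Integrating the posterior density over that ball gives, for every $A>0$,

$$\Pr\big[v_Y(X)\le20M/n,\ f_Y(X)\le A\big]\lesssim A\,(M/n)^{d/2}. \tag{7}$$

Lemma A.3 gives $\Pr[f_Y(X)>6n]\le2\delta$. Taking $A=6n$ shows that $M\gtrsim n^{1-2/d}$.

These two bounds prove the theorem when $\Gamma\le4^d$. From now on $\Gamma>4^d$, and hence $R<\log_2\log_2n$. Write $M=\xi n^\theta$, and suppose for a contradiction that $\xi\le c/R^4$ with $c$ small.

**The case $d=1$.** Let $\pi_0$ be the point mass at zero, and let $\nu$ be uniform on $[\frac12,1]$. Put $\eta_r=m_r/(2n)$ and $\pi_r=(1-\eta_r)\pi_0+\eta_r\nu$. At position $t$, define

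$$P_0(y)=\mathcal R_t(y\mid0),\qquad P^\circ(y)=\int\mathcal R_t(y\mid x)\,\mathbf 1[\mathcal R_t(y\mid x)\le6nP_0(y)]\,\nu(dx).$$

Let $e_t=1-\sum_yP^\circ(y)$. Where $P^\circ(y)>0$, put $k(y)=6nP_0(y)/P^\circ(y)\ge1$, and let $I_t=\sum_yP^\circ(y)/k(y)$. Lemma A.3 gives $\mathbb E_{\pi_0}\sum_te_t\le2/n$.

Consider the contribution of a message $y$ to $\mathrm{err}_t(\pi_r)$. The measure integrated in $P^\circ(y)$ has Lebesgue density at most $2k(y)P^\circ(y)$. Its second moment about any point is therefore at least $P^\circ(y)/(48k(y)^2)$. In addition, an estimate of at least $1/4$ costs at least $P_0(y)/32$, and a smaller estimate costs at least $\eta_rP^\circ(y)/16$. Hence

$$n\,\mathrm{err}_t(\pi_r)\gtrsim\sum_yP^\circ(y)\Big(\frac{m_r}{k(y)^2}+\min\{k(y),m_r\}\Big)\ge\max\big\{m_r^{2/3}I_t,\ m_r^{1/3}(1-e_t)\big\}. \tag{8}$$

The last inequality follows by treating $k(y)\le m_r^{1/3}$ and $k(y)>m_r^{1/3}$ separately.

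Next, compare the message laws under $\pi_0$ and $\pi_r$ through the intermediate measure $(1-\eta_r)P_0+\eta_rP^\circ$. The triangle inequality for square roots of measures gives

$$H_t\le\eta_re_t+\eta_r^2\sum_y\frac{(P^\circ(y)-P_0(y))^2}{P_0(y)}\le\eta_re_t+\eta_r^2(1+6nI_t). \tag{9}$$

Call round $r$ *bad* if the values $\mathrm{err}_t(\pi_r)$ in that round sum to more than $10RM$. This is determined before the messages of the round are sent. By Lemma A.2, it has $\mathbb P_{\pi_r}$-probability at most $1/(10R)$.

Let $F_r$ be the event that $r$ is the first bad round and that the earlier $e_t$ sum to at most $n^{-1/2}$. For $s<r$, (2) gives $m_r^2\le m_s^{2/3}/\Gamma$. On $F_r$, inequalities (8) and (9) therefore bound the sum of the earlier $H_t$ by $O(n^{-1/3}+R^2\xi)$. By Lemma A.4,

$$\sum_r\mathbb P_{\pi_0}(F_r)\le\frac1{10}+O\big(Rn^{-1/6}+R^2\sqrt\xi\big)\le\frac12.$$

Also $\mathbb P_{\pi_0}[\sum_te_t>n^{-1/2}]\le2n^{-1/2}$. So some transcript has no bad round and satisfies $\sum_te_t\le1$. For that transcript, (8) and $m_r^{1/3}\ge\Gamma$ give

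$$n-1\le\sum_t(1-e_t)\lesssim\sum_r\frac{nRM}{m_r^{1/3}}\le nR^2\xi.$$

This is a contradiction when $c$ is small.

**The case $d\ge2$.** Let $\rho_r=\frac14(m_r/n)^{1/d}$. Since $m_r>4^d$ and $m_{r+1}\le\sqrt{m_r}$, we have $\rho_{r+1}\le\rho_r/2$.

For $z\in[0,1]^d$, let $B_r(z)$ and $B_r^-(z)$ be the parts of the cube within $\ell_\infty$-distance $\rho_r$ and $\rho_r/2$ of $z$. Then $\mu(B_r(z))\le m_r/(4n)$. Let $\pi_{r,z}$ be uniform on the complement of $B_r(z)$.

At a position $t$ in round $r$, call a pair $(x,y)$ *sharp* if $f_y(x)>48n\,v_y(x)/\rho_r^2$. Define

$$e_t(x)=\mathcal R_t(\{y:(x,y)\text{ is sharp}\}\mid x),\qquad\sigma_t(x)=\sum_y\mathcal R_t(y\mid x)\,v_y(x).$$

Lemma A.2 gives $\mathbb E_\mu\sum_t\int\sigma_t\le2M$.

*Privacy inside a hole.* For $x\in B_r^-(z)$, Markov's inequality bounds the posterior mass outside $B_r(z)$ by $4v_y(x)/\rho_r^2$. Thus

$$\mathcal R_t(y\mid\pi_{r,z})\le8\,\mathcal R_t(y\mid\mu)\,v_y(x)/\rho_r^2.$$

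In round $r$, a sharp pair with $x\in B_r^-(z)$ is therefore exposed with respect to $\pi_{r,z}$.

Put $\bar e_t(z)=\rho_r^{-d}\int_{B_r^-(z)}e_t$, which is at most one. Call round $r$ *bad at $z$* if its values $\bar e_t(z)$ sum to more than $n^{-1/2}$. By Lemma A.3, this has $\mathbb P_{\pi_{r,z}}$-probability at most $2n^{-1/2}$.

*The hole is hard to detect.* Let $t$ belong to a round $s<r$. Write $B=B_r(z)$ and $w=\mu(B)\le1/4$. The likelihood ratio of a message under $\pi_{r,z}$, relative to $\mu$, is $(1-f_y(B))/(1-w)$. Since $f_y(B)$ has mean $w$,

$$H_t\le\sum_y\mathcal R_t(y\mid\mu)\,f_y(B)^2.$$

Split $f_y(B)$ into its sharp and non-sharp parts. Bound the square of the first part by the part itself, and apply Cauchy–Schwarz to the second. Since $B\subseteq B_s^-(z)$ and $wn\le m_r$, we obtain

$$H_t\lesssim\bar e_t(z)+\frac{m_r}{\rho_s^2}\int_B\sigma_t.$$

Let $T_1(z)=0$. For $r\ge2$, let $T_r(z)=m_r\rho_{r-1}^{-2}\sum_t\int_{B_r(z)}\sigma_t$, with the sum over positions before round $r$. For uniform $z$, (2) gives

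$$\mathbb E_z\mathbb E_\mu T_r(z)\le\frac{2m_r^2M}{n\rho_{r-1}^2}=32\xi.$$

Apply Lemma A.4 to the event that $r$ is the first bad round at $z$ and $T_r(z)\le\xi^{2/3}$. On this event, the earlier $H_t$ sum to $O(Rn^{-1/2}+\xi^{2/3})$. Together with Markov's inequality for $T_r$, this gives

$$\Pr_{z,\mu}[\text{some round is bad at }z]\lesssim R\big(\xi^{1/3}+\sqrt R\,n^{-1/4}\big).$$

The right side is below any desired constant when $c$ is small and $n$ is large.

*Conclusion.* Every $x$ lies in $B_r^-(z)$ for a set of $z$ of volume at least $(\rho_r/2)^d$. Hence $\int e_t\le2^d\,\mathbb E_z\bar e_t(z)$. It follows that

$$\mathbb E_\mu\sum_t\int e_t\le2^d\big(Rn^{-1/2}+n\Pr_{z,\mu}[\text{some round is bad at }z]\big)\le n/10.$$

With probability at least $4/5$, the pair $(X,Y)$ is thus not sharp and has $v_Y(X)\le20M/n$. In that case $f_Y(X)\le960M/\rho_R^2$. By (7), $M^{1+d/2}\gtrsim\rho_R^2n^{d/2}$, which rearranges to

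$$M\gtrsim n^{1-2/d}m_R^\beta=n^\theta.$$

This contradicts $\xi\le c/R^4$ when $c$ is small. ∎

### A.4 Proof of Theorem 5.2

Let the records be independent uniform bits, with sum $S$. The law of the transcript $y$ depends on the records only through $S$. Put $Z=S-\mathbb E[S\mid y]$ and $V=\operatorname{Var}(S\mid y)$, so that $\mathbb EZ^2=\mathbb EV\le M$. Define

$$a_k=\Pr\big[V\le4M,\ Z\ge k-2\sqrt M\big].$$

The inequalities of Markov and Chebyshev give $a_0\ge1/2$.

The transcripts counted by $a_k$ when $S=s$ are exactly those counted by $a_{k+1}$ when $S=s+1$. For $s\le n/2+\varepsilon n/10$, we have $\Pr[S=s]\le e^\varepsilon\Pr[S=s+1]$. Larger values of $S$ have total probability at most $\delta$, because $n\ge C\kappa$. Privacy therefore gives $a_k\le e^{2\varepsilon}a_{k+1}+2\delta$. Iterating,

$$\tfrac12\le e^{2\varepsilon k}(a_k+2k\delta).$$

Take $k=\lceil L/(8\varepsilon)\rceil$. Then $e^{2\varepsilon k}\le e^2\delta^{-1/4}$ and $k\le\sqrt{nL}\le\sqrt{L/\delta}$. For large $C$, the assumption $\delta\le1/n$ makes $2k\delta e^{2\varepsilon k}\le1/4$. Hence $a_k\ge e^{-2\varepsilon k}/4$.

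By Lemma A.2, given $y$, the variable $Z$ is a sum of independent centered Bernoulli variables. For $0\le\lambda\le4$,

$$\mathbb E[e^{\lambda Z}\mid y]\le\exp\big(V(e^\lambda-1-\lambda)\big)\le e^{4\lambda^2V}.$$

Taking $\lambda=4\varepsilon$ gives $a_k\le\exp(-4\varepsilon k+8\varepsilon\sqrt M+256\varepsilon^2M)$. The two bounds on $a_k$ imply

$$8\varepsilon\sqrt M+256\varepsilon^2M\ge L/4-\log4,$$

and so $M\gtrsim L/\varepsilon^2$. ∎
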